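# On a Fundamental Lemma in Distribution for Gaussian LTI Systems and Its Use for Exact Closed-Loop Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing exact stochastic versions of Willems' fundamental lemma need recorded disturbances or undisturbed data. We determine what can be done exactly with noisy input-output records alone. The plant is a stable Linear Time-Invariant (LTI) system with Gaussian process and measurement noise, and its order, matrices and covariances are unknown. The records are independent, open-loop, and start in steady state. An experiment is *reproduced* if a plant-independent rule turns the random records into a vector that has exactly the law of the experiment. We prove that an open-loop experiment can be reproduced if and only if the Hankel equation for its input has a solution that is a lossless filter. For nonlinear feedback policies, the least $H_\infty$ norm of a solution defines an index $\rho$. If $K\rho^2<1$, then $K$ independent closed-loop runs can be reproduced using an almost surely finite number of additional zero-input records. If $K\rho^2>1$, this is impossible, even if the noise covariance is disclosed.

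## I. INTRODUCTION

The fundamental lemma of Willems et al. [1] says that recorded trajectories of a deterministic LTI system can stand in for the system. Under controllability and sufficient excitation, the outcome of any new experiment is a linear combination of the columns of a Hankel matrix. This fact underlies data-driven simulation and predictive control [2], [3], and it extends to several records [4].

Pan, Ou and Faulwasser [5] carried the lemma to stochastic systems in order to predict distributions of future trajectories. Their result needs the past disturbance realizations and the disturbance law, and it leaves measurement noise open. They also showed that a Hankel matrix of *random* trajectories times a *deterministic* vector does not represent all random trajectories [5, Lemma 4, Example 1]. Behavioral and measure-theoretic developments are given in [6], [7]. The variant in [8] removes the disturbances from the Hankel matrices, but it needs undisturbed data. When only noisy data are available, existing methods work with consistent disturbances, confidence regions or estimated predictors [9]–[12]. To our knowledge, it has remained open which stochastic experiments such data can replace exactly.

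Finite noisy data cannot determine a distribution. They can, however, supply an exact *sample* from it, which is all that a new experiment would supply. We therefore ask for equality in distribution. For stable Gaussian plants and independent steady-state records, we obtain the following results.

1. An open-loop experiment can be reproduced by some rule, however nonlinear or randomized, if and only if it is reproduced by the noisy Hankel matrix times a deterministic lossless vector (Theorem 1). Thus the representation that fails for random variables in [5] is complete in distribution.
2. Given additional zero-input records, the number of independent runs of a feedback policy that can be reproduced has a sharp threshold at $\rho^{-2}$ (Theorem 2). A finite index $\rho$ requires bounded inputs. We do not decide the boundary case.
3. For zero-padded inputs satisfying a rank condition, the index converges to an explicit Toeplitz expression. The limiting threshold would be no better if the plant were known to be of second order with unit white noise (Theorem 3).
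4. Two restrictions are essential. With a fixed number of records and an unknown non-Gaussian noise law, only recorded input histories can be reproduced (Proposition 1). Under feedback, no fixed number of zero-input records suffices in general (Example 2).

Our notion of reproduction is Blackwell's comparison of experiments [13]. The closest result is due to Hansen and Torgersen [14], who compare fixed linear designs with white Gaussian errors of known or unknown variance. Known covariances are treated in [15], and sequential experiments in [16]. Here the whole noise spectrum is unknown, and the target design is generated by feedback from that noise.

We borrow orthogonal mixing of Gaussian samples [17], the invariance of stationary Gaussian noise under phase changes [18], and the missing-information identity [19]. Replay from queues plays a related role in finite decision processes [20].

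Section II fixes the setting. Sections III and IV treat open-loop and closed-loop experiments, Section V gives two examples, and Section VI concludes.

*Notation.* Inputs are zero at negative times. We identify a finite sequence $b$ with the polynomial $b(z)=\sum_k b_kz^k$. For a tuple $b=(b^1,\dots,b^M)$ of real sequences, put $S_b(\omega)\doteq\sum_i|b^i(e^{\mathrm i\omega})|^2$. The density of $\mathcal N(m,\Sigma)$ is $\varphi(\cdot\,;m,\Sigma)$, and $\|\cdot\|$ is the Euclidean or spectral norm.

## II. PROBLEM STATEMENT & PRELIMINARIES

### A. Records, Runs and Reproduction

Consider
$$X_{k+1}=AX_k+BU_k+EW_k,\qquad Y_k=CX_k+DU_k+FW_k,\tag{1}$$
with i.i.d. standard normal vectors $W_k$. Only the input and output dimensions $n_u,n_y$ are known.

**Assumption 1 (Plant and experiments).** The matrix $A$ is Schur stable and $FF^\top\succ0$. Every experiment starts at $k=0$ in the stationary regime under zero input. Different experiments have independent noise. □

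By superposition,
$$Y_k=\sum_{j=0}^kH_jU_{k-j}+V_k,\tag{2}$$
where the $H_j$ are the Markov parameters and $V$ is a centered stationary Gaussian process. Let $R_\tau\doteq\mathbb E[V_\tau V_0^\top]$, and let $\Sigma_t\succ0$ be the covariance of $V_{[0,t-1]}$.

For $n_y=1$, any $H_0,\dots,H_{T-1}$ and any positive definite Toeplitz matrix $\Sigma_T$ occur together in some plant. To see this, add the stable Yule–Walker autoregression of $\Sigma_T$ to the output of a finite impulse response.

The data are $M$ *records* $(u^i,y^i)_{[0,T-1]}$ with deterministic inputs. Let $\theta$ collect $H_0,\dots,H_{T-1}$. The stacked outputs satisfy
$$\mathbf y\sim\mathcal N(\Phi\theta,\Gamma),\qquad\Gamma\doteq I_M\otimes\Sigma_T,\tag{3}$$
in dimension $d\doteq MTn_y$, where $\Phi$ is known from the inputs. A record with zero input is called *idle*.

Fix a horizon $N\le T$, and write $\Psi(\tilde u)\theta$ for the mean response to an input $\tilde u\in\mathbb R^{Nn_u}$. A *policy* is a Borel map $\kappa:\mathbb R^{Nn_y}\to\mathbb R^{Nn_u}$ whose block $\kappa_k$ depends only on the outputs before time $k$. Constant policies are open-loop inputs. A *run* is the output $\tilde Y_{[0,N-1]}$ of a new experiment under $\kappa$. Its density is
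$$\eta\mapsto\varphi\big(\eta;\Psi(\kappa(\eta))\theta,\Sigma_N\big),\tag{4}$$
because $\eta\mapsto\eta-\Psi(\kappa(\eta))\theta$ is a composition of shears and so preserves Lebesgue measure.

**Definition 1 (Reproduction).** A *rule* is a measurable, possibly randomized function of $\mathbf y$. It may depend on the recorded inputs and on $\kappa$, but not on the plant. A *sequential rule* may also request further idle records of length $T$, almost surely finitely many. A rule *reproduces $K$ runs* of $\kappa$ if, for every plant, its output has the law of $K$ independent runs. □

This law is taken over the records and the randomization. It is not conditional on the data.

**Problem 1 (Exact reproduction).** Given the recorded inputs, decide for which $\kappa$ and $K$ such a rule exists. □

### B. Primer on Hankel Matrices as Filters

Let $\mathcal H_N(\mathbf y)\doteq[\mathcal H_N(y^1)\ \cdots\ \mathcal H_N(y^M)]$ collect the Hankel matrices of depth $N$. For $g=(g^1,\dots,g^M)$ with $g^i\in\mathbb R^{T-N+1}$, define
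$$\mathcal F_g\mathbf y\doteq\mathcal H_N(\mathbf y)g,\qquad(\mathcal F_g\mathbf y)_k=\sum_{i=1}^M\sum_{s=0}^{T-N}g^i_sy^i_{k+s}.$$
The Hankel equation for the input $\tilde u$ with zero past is
$$\sum_{i=1}^M\sum_{s=0}^{T-N}g^i_su^i_{k+s}=\tilde u_k\quad\text{for all }k\le N-1.\tag{5}$$
It is a finite linear system, since both sides vanish for $k<N-T$.

**Definition 2 (Losslessness and excitation index).** The vector $g$ is *lossless* if $S_g\equiv1$. The *index* of an input and of a policy are
$$\rho(\tilde u)\doteq\min_{g\text{ solves (5)}}\ \max_\omega\sqrt{S_g(\omega)},\qquad\rho(\kappa)\doteq\operatorname*{ess\,sup}_\eta\rho(\kappa(\eta)),$$
with $\min\emptyset=\infty$ and the essential supremum taken with respect to Lebesgue measure. □

On the subspace where it is finite, $\rho(\tilde u)$ is a norm. By the bounded real lemma, it is the value of a semidefinite program.

**Lemma 1 (Moments of filtered records).**

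1. If $g$ solves (5), then $\mathcal F_g\Phi=\Psi(\tilde u)$.
2. The covariance $\mathcal F_g\Gamma\mathcal F_g^\top$ is a linear function of $S_g$. It equals $\Sigma_N$ if $S_g\equiv1$.
3. If $S_g\le1$, then $S_g+S_{g'}\equiv1$ for some $g'\in\mathbb R^{T-N+1}$, and $\mathcal F_g\Gamma\mathcal F_g^\top\preceq\Sigma_N$. □

*Proof.* Block $k$ of the mean is $\sum_jH_j\sum_{i,s}g^i_su^i_{k-j+s}=\sum_jH_j\tilde u_{k-j}$. If $S_g=\sum_\tau a_\tau e^{\mathrm i\tau\omega}$, then block $(k,k')$ of the covariance is $\sum_\tau a_\tau R_{k-k'+\tau}$. For 3), the Fejér–Riesz theorem writes the nonnegative cosine polynomial $1-S_g$ as the squared modulus of a real polynomial of the same degree. Now apply 2). ∎

## III. DATA-DRIVEN REPRESENTATION IN DISTRIBUTION

### A. Fundamental Lemma for Open-Loop Experiments

Our necessity proofs test a run against the sum of its outputs. Put $c\doteq(1,\dots,1)\in\mathbb R^N$. All zeros of the polynomial $c(z)$ are simple and lie on the unit circle, which has the following consequence.

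**Lemma 2 (Division).** Let $n_y=1$. Suppose that $b\in\mathbb R^{MT}$ satisfies $\Phi^\top b=\Psi(\tilde u)^\top c$ and $S_b\le\gamma^2S_c$ for some $\gamma$. Then $b^i(z)=c(z)g^i(z)$ for a solution $g$ of (5). In particular, $S_b=S_cS_g$. □

*Proof.* Each $b^i$ vanishes at the $N-1$ zeros of $c$. Hence $b^i=cg^i$ with $g^i$ real and of degree at most $T-N$, and $b^\top\mathbf y=c^\top\mathcal F_g\mathbf y$.

Let $\delta_k$ be the difference of the two sides of (5). Comparing coefficients of $H_j$ in $b^\top\Phi\theta=c^\top\Psi(\tilde u)\theta$ gives
$$\sum_{k=0}^{N-1}\delta_{k-j}=0,\qquad0\le j\le T-1.$$
If $k_0\in[N-T,N-1]$ were the first index with $\delta_{k_0}\ne0$, the equation for $j=N-1-k_0$ would read $\delta_{k_0}=0$. So (5) holds. ∎

**Theorem 1 (Fundamental lemma in distribution).** Let Assumption 1 hold. Some rule reproduces one run with input $\tilde u$ from the $M$ records if and only if (5) has a lossless solution $g$. In that case, for every plant,
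$$\mathcal H_N(\mathbf y)\,g\ \overset{\text{law}}{=}\ \tilde Y_{[0,N-1]}.\tag{6}$$
□

*Proof.* Sufficiency and (6) follow from Lemma 1, since both sides are Gaussian.

For necessity we may take $n_y=1$. Indeed, if the other outputs are independent standard white noises, they can be regarded as part of the randomization of the rule.

Let $\mathcal O\subset\mathbb R^T$ be the open convex set of first rows $r$ of positive definite Toeplitz matrices $\Sigma_T$. Define the quadratic map $q$ by $S_b(\omega)=\sum_{\tau=0}^{T-1}q_\tau(b)\cos\tau\omega$. Then
$$b^\top\Gamma b=r^\top q(b),\qquad c^\top\Sigma_Nc=r^\top q(c),\qquad q_0(b)=\|b\|^2.$$

Let $\tilde{\mathbf y}$ be the output of the rule. The function $\chi(\mathbf y)\doteq\mathbb E[e^{\mathrm ic^\top\tilde{\mathbf y}}\mid\mathbf y]$ is bounded and does not depend on the plant. Therefore
$$\mathcal L(f)\doteq(2\pi)^{-d}\int\chi(y)\int e^{-\mathrm ib^\top y}f(b)\,\mathrm db\,\mathrm dy$$
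is a continuous linear functional on Schwartz space. If $f$ is the characteristic function of $\mathbf y$, then $\mathcal L(f)=\mathbb E[\chi(\mathbf y)]$. Reproduction thus gives, for all $\theta$ and all $r\in\mathcal O$,
$$\mathcal L\Big(e^{\mathrm i\theta^\top\Phi^\top b-\frac12r^\top q(b)}\Big)=e^{\mathrm i\theta^\top\Psi(\tilde u)^\top c-\frac12r^\top q(c)}.\tag{7}$$

On the tube $\mathcal O+\mathrm i\mathbb R^T$, the argument of $\mathcal L$ is a Schwartz function of $b$ that depends holomorphically on $r$. Hence (7) holds on the whole tube. Put
$$p(b)\doteq(\Phi^\top b,\,q(b)),\qquad p_*\doteq(\Psi(\tilde u)^\top c,\,q(c)).$$
Taking $r=(1,0,\dots,0)-2\mathrm is$ and $\zeta=(\theta,s)$, we obtain
$$\mathcal L\big(e^{\mathrm i\zeta^\top p(b)}e^{-\|b\|^2/2}\big)=e^{\mathrm i\zeta^\top p_*}e^{-N/2}\quad\text{for all real }\zeta.$$
The Schwartz seminorms of the argument grow at most polynomially in $\zeta$. So we may integrate this identity against any Schwartz function of $\zeta$. By Fourier inversion, every smooth compactly supported $\psi$ satisfies
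$$\mathcal L\big(\psi(p(b))\,e^{-\|b\|^2/2}\big)=\psi(p_*)\,e^{-N/2}.\tag{8}$$

One component of $p(b)$ is $\|b\|^2$, so $p$ is proper and its image is closed. If $p_*$ were outside the image, some $\psi$ would vanish on the image and equal one at $p_*$, contradicting (8).

Hence $p(b)=p_*$ for some real $b$. This means $\Phi^\top b=\Psi(\tilde u)^\top c$ and $S_b=S_c$. Lemma 2 now gives a solution of (5) with $S_g\equiv1$. ∎

**Corollary 1 (One record, and one idle record).**

1. For $M=1$, an input can be reproduced if and only if $g(z)=\pm z^s$ solves (5) for some $s$. Up to sign, this is a replay of the record.
2. If one idle record is added to the $M$ records, then $\tilde u$ can be reproduced if and only if $\rho(\tilde u)\le1$. □

*Proof.* A real polynomial of modulus one on the circle is $\pm z^s$. For 2), the idle record does not enter (5), so Lemma 1.3 applies. ∎

Two suitable records already reproduce an open set of inputs, see Example 1.

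### B. The Index as a Worst-Case Information Ratio

**Lemma 3 (Duality).** Let $n_y=1$ and $\gamma>0$. Then $\rho(\tilde u)\le\gamma$ if and only if
$$\Psi(\tilde u)^\top\Sigma_N^{-1}\Psi(\tilde u)\preceq\gamma^2\,\Phi^\top\Gamma^{-1}\Phi\tag{9}$$
for every positive definite Toeplitz matrix $\Sigma_T$. □

*Proof.* Write $\Psi=\Psi(\tilde u)$. If $\rho(\tilde u)\le\gamma$, Lemma 1 gives $\Psi=\mathcal F_g\Phi$ with $\|\Sigma_N^{-1/2}\mathcal F_g\Gamma^{1/2}\|\le\gamma$. This implies (9).

Conversely, (9) and the Cauchy–Schwarz inequality give
$$|c^\top\Psi\theta|\le\gamma(c^\top\Sigma_Nc)^{1/2}\|\Gamma^{-1/2}\Phi\theta\|\quad\text{for all }\theta.$$
Apply the Riesz representation to the functional $\Gamma^{-1/2}\Phi\theta\mapsto c^\top\Psi\theta$. It shows that the affine space $\mathbb B\doteq\{b:\Phi^\top b=\Psi^\top c\}$ contains a point with $b^\top\Gamma b\le\gamma^2c^\top\Sigma_Nc$.

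Let $\mu$ be a probability measure on $[0,\pi]$. Take for $\Sigma_T$ the Toeplitz matrix with entries $\int\cos\tau\omega\,\mathrm d\mu$, plus $\delta I$. Letting $\delta\downarrow0$ yields
$$\inf_{b\in\mathbb B}\int(S_b-\gamma^2S_c)\,\mathrm d\mu\le0.$$
The integral is convex and continuous in $b$. It is affine and continuous in $\mu$, which ranges over a weakly compact convex set. Sion's minimax theorem [21] therefore gives
$$\inf_{b\in\mathbb B}\max_\omega\,(S_b-\gamma^2S_c)\le0.$$
The infimum is attained because $\max_\omega S_b\ge\|b\|^2$. Lemma 2 completes the proof. ∎

### C. Discussion

Lemma 1 uses only second moments. For any centered, wide-sense stationary noise, the two sides of (6) therefore have the same mean and covariance. These are the quantities that enter the quadratic costs and moment-based constraints of [5]. The full law cannot be reproduced in this generality.

**Proposition 1 (Unknown non-Gaussian noise).** Consider (2) with $n_y=1$. Suppose that a rule on $M$ records reproduces the input $\tilde u$ for all $\theta$ and all i.i.d., centered, finitely supported noises. Then there are $i,t$ with $\tilde u_{N-1-j}=u^i_{t-j}$ for all $j\ge0$. □

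*Proof.* Let $\theta$ be standard normal. Independently, let $a\in\mathbb R^{d+2}$ be standard normal on the hyperplane $\sum_ja_j=0$. Let each noise sample be a uniformly chosen coordinate of $a$. Condition on the event that the $d$ recorded samples choose the coordinates $1,\dots,d$ in order. This event has positive probability and is independent of $(\theta,a)$. On it, $\mathbf y=\Phi\theta+a_{[1,d]}$.

Let $\psi^\top$ be the last row of $\Psi(\tilde u)$. For some $j$, the last output of the rule equals $\psi^\top\theta+a_j$ with positive probability. Given $\mathbf y$, this quantity is Gaussian and independent of the rule's output. Its conditional variance must therefore vanish, so $\psi^\top\theta+a_j=\beta^\top\mathbf y$ for some fixed $\beta$.

The functional $a_j-\beta^\top a_{[1,d]}$ vanishes on the hyperplane and omits at least one coordinate, so it is zero. Hence $\beta$ is a coordinate vector, and $\psi^\top=\beta^\top\Phi$ is a row of $\Phi$. This is the claim. ∎

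**Remark 1 (Which norm of $g$?).** Data-driven controllers often penalize the $1$-norm or the $2$-norm of $g$ [2], [3]. Under unknown colored noise, the $H_\infty$ norm has an exact meaning. Its minimizer gives an unbiased predictor of the mean with covariance at most $\rho(\tilde u)^2\Sigma_N$. By Lemma 3, linear unbiased predictors cannot achieve a smaller factor for all spectra, even if they are tuned to each spectrum. □

**Remark 2 (On Assumption 1).** Some restriction on initial states is necessary. With unknown order and arbitrary initial states, a free response can cancel the forced response of each record.

For $T=N$, each $g^i$ is a scalar and Lemma 1 does not use stationarity. The sufficiency parts of Theorems 1 and 2 then also hold for unstable plants, provided the initial states are independent copies of a centered Gaussian vector, independent of the subsequent noise. □

## IV. DATA-DRIVEN REPRODUCTION OF CLOSED LOOPS

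### A. The Threshold

Formula (6) does not apply to feedback. The vector $g$ depends on the whole input, which in turn depends on the outputs that $g$ is meant to produce. Nevertheless, the same index decides Problem 1.

**Theorem 2 (Number of reproducible runs).** Let Assumption 1 hold, let $\kappa$ be a policy, and let $K\ge1$ be an integer.

1. If $\rho(\kappa)\le\bar\rho$ and $K\bar\rho^2<1$, then a sequential rule reproduces $K$ runs of $\kappa$. For every plant and every $t\ge1$, with probability at least $1-(KN+1)e^{-t}$, it requests at most
$$C_0\,\frac{KM^2TNn_y\,(Nn_y+t)}{1-K\bar\rho^2}\tag{10}$$
idle records, where $C_0$ is an absolute constant.
2. If $K\rho(\kappa)^2>1$, then no sequential rule reproduces $K$ runs. More precisely, there is a noise covariance for which no rule succeeds, even if it knows this covariance and the transfer function from $U$ to $Y$ has order at most two. □

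If the noise covariance is known, the idle records in Part 1 can be generated artificially. We prove exactness in the next subsection, the bound (10) in Appendix A, and Part 2 in Appendix B.

### B. Construction of the Rule

The main tool conditions a Gaussian vector exactly without knowing its covariance. It is related to unbiased estimation of normal densities [22].

**Lemma 4 (Conditioning from samples).** Let $\xi_1,\xi_2,\dots$ be i.i.d. $\mathcal N(0,\Lambda)$ with $\Lambda\succ0$. Let $L$ have $a$ linearly independent rows, let $z\in\mathbb R^a$, and let $0<\varepsilon\le1$. Put $Z_n\doteq[L\xi_1\ \cdots\ L\xi_n]$, and let $\tau$ be the first $n>a$ with $z^\top(Z_nZ_n^\top)^{-1}z\le\varepsilon$.

Then $\tau<\infty$ almost surely, and one can choose $\alpha$, as a function of $(Z_\tau,z)$, with $Z_\tau\alpha=z$ and $\|\alpha\|^2=\varepsilon$. The vector $\mathsf C_\varepsilon(z)\doteq\sum_{j\le\tau}\alpha_j\xi_j$ satisfies $L\mathsf C_\varepsilon(z)=z$ and
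$$\mathsf C_\varepsilon(z)\sim\mathcal N(Pz,\varepsilon\Omega),\qquad P\doteq\Lambda L^\top(L\Lambda L^\top)^{-1},\quad\Omega\doteq\Lambda-PL\Lambda.$$
If $z$ and $\Lambda$ are determined by earlier random events, these statements hold conditionally on those events. If, in addition, $z^\top(L\Lambda L^\top)^{-1}z\sim\chi^2_a$, then
$$\mathbb P[\tau>5(a+t)/\varepsilon]\le e^{-t}\quad\text{for }t\ge1.\tag{11}$$
□

For $a=0$ we set $\mathsf C_\varepsilon=\sqrt\varepsilon\,\xi_1$ and $\Omega=\Lambda$. Note that $\mathsf C_1(z)$ has exactly the conditional law of $\xi_1$ given $L\xi_1=z$.

*Proof.* Since $Z_nZ_n^\top/n\to L\Lambda L^\top\succ0$, the time $\tau$ is finite. The minimum-norm solution of $Z_\tau\alpha=z$ has squared norm at most $\varepsilon$. As $\tau>a$, adding a kernel vector gives equality.

Write $\xi_j=PL\xi_j+e_j$. The $e_j$ are i.i.d. $\mathcal N(0,\Omega)$ and independent of all the $L\xi_j$, hence of $(\tau,\alpha)$. Thus $\mathsf C_\varepsilon(z)=Pz+\sum_j\alpha_je_j$ has the stated law.

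For (11), take $n=\lfloor5(a+t)/\varepsilon\rfloor$. Given $z\neq0$ and $\Lambda$, the ratio of $z^\top(L\Lambda L^\top)^{-1}z$ to $z^\top(Z_nZ_n^\top)^{-1}z$ is $\chi^2_{n-a+1}$ [23, Thm. 3.2.12]. With independent chi-square variables, Chernoff's bound at parameter $1/4$ gives
$$\mathbb P[\tau>n]\le\mathbb P[\chi^2_a>\varepsilon\chi^2_{n-a+1}]\le2^{a/2}(1+\varepsilon/2)^{-(n-a+1)/2}\le e^{0.35a-0.2\varepsilon(n+1-a)}\le e^{-t}.\qquad∎$$

A *batch* consists of $M$ idle records, so its law is $\mathcal N(0,\Gamma)$. We first describe the rule for $K=1$ and $\bar\rho<1$. Set
$$\mathbb U\doteq\{\tilde u:\rho(\tilde u)\le\bar\rho\},\qquad\varepsilon\doteq\frac{1-\bar\rho^2}2,\qquad\lambda\doteq\frac{1+\varepsilon}{1-\varepsilon}.$$
Then $1-\lambda\bar\rho^2=(1-\bar\rho^2)^2/(1+\bar\rho^2)>0$. Fix $L$ of full row rank with $\ker L=\operatorname{colsp}\Phi$. Below, $\mathsf C_\varepsilon$ uses this $L$ and fresh batches, and all choices are fixed Borel selections.

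**Algorithm 1 (Exact closed-loop simulation).**

*Offline.* Compute $\hat{\mathbf y}=\mathbf y-\mathsf C_\varepsilon(L\mathbf y)$ and $\hat\theta=\Phi^\dagger\hat{\mathbf y}$.

*Sampler for $\bar u\in\mathbb U$.* Choose $g$ solving (5) for $\bar u$ with $S_g\le\bar\rho^2$, and choose $g'$ with $\lambda S_g+S_{g'}\equiv1$. Draw a batch $\xi$ and an idle record $v$. Return
$$\sqrt\lambda\,\mathcal F_g\,\mathsf C_\varepsilon(L\xi)+\mathcal H_N(v)g'.\tag{12}$$

*Online, for $k=0,\dots,N-1$.*

1. Read $\tilde u_k=\kappa_k(\tilde y_{[0,k-1]})$, and extend $\tilde u_{[0,k]}$ to some $\bar u\in\mathbb U$.
2. Apply Lemma 4, with parameter $1$, to fresh outputs of the sampler for $\bar u$. Condition blocks $0,\dots,k-1$ on the stored values $\nu_0,\dots,\nu_{k-1}$. Store block $k$ of the result as $\nu_k$.
3. Output $\tilde y_k=(\Psi(\bar u)\hat\theta)_k+\nu_k$.

The offline step produces noise-free records of a fictitious plant $\hat\theta$. The online step adds exactly the part of the noise that the error in $\hat\theta$ does not already supply.

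*Proof of Theorem 2, Part 1 (exactness).*

*Reduction to $K=1$.* Mix $\mathbf y$ with $K-1$ batches, using an orthogonal $K\times K$ matrix whose first column has all entries $K^{-1/2}$. This gives $K$ independent vectors with law $\mathcal N(K^{-1/2}\Phi\theta,\Gamma)$. Each is a data set for the inputs $u^i/\sqrt K$, whose index is $\sqrt K\rho$. We process them with separate idle records and the bound $\sqrt K\bar\rho<1$.

*Reduction to policies with values in $\mathbb U$.* The set $\mathbb U$ is compact and convex. Follow $\kappa$ as long as its input prefix extends to an element of $\mathbb U$. Afterwards, follow the minimum-norm extension of the last such prefix. The modified policy is causal, takes values in $\mathbb U$, and agrees with $\kappa$ almost everywhere. By (4), its runs have the same law.

*Offline step.* Let $P,\Omega$ be as in Lemma 4 with $\Lambda=\Gamma$. Write $\mathbf y=\Phi\theta+\mathbf v$, so that $L\mathbf y=L\mathbf v$. Then
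$$\hat{\mathbf y}=\Phi\theta+(\mathbf v-PL\mathbf v)-\sqrt\varepsilon\,e,$$
where $\mathbf v-PL\mathbf v$ and $e$ are independent and $\mathcal N(0,\Omega)$. Since $L\hat{\mathbf y}=0$, we have $\hat{\mathbf y}=\Phi\hat\theta$. For $\bar u\in\mathbb U$ and the associated $g$, Lemma 1 gives
$$\Psi(\bar u)\hat\theta=\mathcal F_g\hat{\mathbf y}\sim\mathcal N\big(\Psi(\bar u)\theta,\ (1+\varepsilon)\mathcal F_g\Omega\mathcal F_g^\top\big).\tag{13}$$
Define
$$\Delta(\bar u)\doteq\Sigma_N-\Psi(\bar u)\operatorname{Cov}(\hat\theta)\Psi(\bar u)^\top=\Sigma_N-(1+\varepsilon)\mathcal F_g\Omega\mathcal F_g^\top.$$
By the first expression, the leading $(k+1)\times(k+1)$ blocks of $\Delta(\bar u)$ depend only on $\bar u_{[0,k]}$, although $g$ depends on all of $\bar u$.

*Sampler.* The vector $\mathsf C_\varepsilon(L\xi)$ is centered Gaussian with covariance $(\Gamma-\Omega)+\varepsilon\Omega$. By Lemma 1, the vector (12) is centered Gaussian with covariance
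$$\Sigma_N-\lambda(1-\varepsilon)\mathcal F_g\Omega\mathcal F_g^\top=\Delta(\bar u).$$
Moreover, $g'\ne0$, so $v\mapsto\mathcal H_N(v)g'$ is onto. Hence $\Delta(\bar u)\succ0$.

*Online step.* Given $\hat\theta$ and the earlier outputs, $\tilde y_k$ has the conditional law of block $k$ of $\mathcal N(\Psi(\bar u)\hat\theta,\Delta(\bar u))$ given the earlier blocks. This law depends on $\bar u$ only through $\tilde u_{[0,k]}$. Multiplying the conditional densities shows that the output, given $\hat\theta$, has density
$$\eta\mapsto\varphi\big(\eta;\Psi(\kappa(\eta))\hat\theta,\ \Delta(\kappa(\eta))\big).$$
Now fix $\eta$, so that $\kappa(\eta)$ is a deterministic input, and average over $\hat\theta$. By (13), this is a convolution of Gaussian laws whose covariances add to $\Sigma_N$. The result is (4). ∎

### C. An Explicit Excitation Condition

Let the inputs have length $T_0$, and put $\mathsf U(z)\doteq[u^1(z)\ \cdots\ u^M(z)]$. Pad each input with $\ell$ zeros on both sides, so that $T=T_0+2\ell\ge N$, and call the resulting index $\rho_\ell$.

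Assume that $\mathsf U(z)$ has full row rank for all complex $z\ne0$, which is generic for $M>n_u$. The matrix Fejér–Riesz theorem then provides a real square polynomial matrix $\mathsf U_o$, invertible on the closed unit disc, with $\mathsf U_o\mathsf U_o^*=\mathsf U\mathsf U^*$ on the circle. Write $\mathcal T_N(f)$ for the lower block-triangular Toeplitz matrix of the first $N$ Taylor coefficients of $f$. Define
$$\rho_\infty(\tilde u)\doteq\big\|\mathcal T_N(\mathsf U_o)^{-1}\mathcal T_N(\tilde u)\big\|,$$
and extend $\rho_\infty$ to policies as in Definition 2.

**Theorem 3 (Threshold for padded records).** Let Assumption 1 and the rank condition hold.

1. For every policy, $\rho_\ell(\kappa)$ decreases to $\rho_\infty(\kappa)$. Hence, if $K\rho_\infty(\kappa)^2<1$, a sequential rule reproduces $K$ runs for all large $\ell$.
2. If $K\rho_\infty(\kappa)^2>1$, no sequential rule does so for any $\ell$. This holds even if $V$ is known to be standard white noise and the transfer function has order at most two. □

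The proof is in Appendix C. The inequality $K\rho_\infty(\tilde u)^2<1$ reads
$$K\,\mathcal T_N(\tilde u)\mathcal T_N(\tilde u)^\top\prec\mathcal T_N(\mathsf U_o)\mathcal T_N(\mathsf U_o)^\top.$$
It takes the place of persistency of excitation. It involves neither the order of the plant nor the noise level.

### D. Use in Stochastic Predictive Control

Predictions usually have to be consistent with a measured past.

**Corollary 2 (Measured past).** Let Assumption 1 hold. Let $\kappa$ apply a fixed input during the first $T_{\rm ini}<N$ steps, and suppose that $K\sup_\eta\rho(\kappa(\eta))^2<1$. For any fixed $y_{\rm ini}$, a sequential rule produces $K$ independent samples from the law of a run conditioned on $\tilde Y_{[0,T_{\rm ini}-1]}=y_{\rm ini}$. □

*Proof.* Choose $\delta>0$ with $K\sup_\eta\rho(\kappa(\eta))^2<1-\delta$. Multiply the inputs of Algorithm 1 by $(1-\delta)^{-1/2}$ and its outputs by $(1-\delta)^{1/2}$. It then simulates the plant with noise $V'=\sqrt{1-\delta}\,V$.

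Let $y'$ be the first $T_{\rm ini}$ outputs of one simulated run. Apply Lemma 4 to idle records truncated to length $N$, with $L$ now selecting their first $T_{\rm ini}$ blocks. This gives
$$\mathsf C_\delta(y_{\rm ini}-y')=P(y_{\rm ini}-y')+\sqrt\delta\,e,$$
with an independent $e\sim\mathcal N(0,\Omega)$. Add this vector to the outputs before passing them to $\kappa$. Given $e$, this defines a policy with the same input bound, so the exactness proof applies to each run.

Put $v_{\rm ini}\doteq y_{\rm ini}-L\Psi(\tilde u)\theta$, which involves only the fixed initial input. The total noise is
$$Pv_{\rm ini}+(V'-PLV')+\sqrt\delta\,e\sim\mathcal N(Pv_{\rm ini},\Omega).$$
This is the law of $V$ given $LV=v_{\rm ini}$. ∎

**Remark 3 (Chance constraints).** Let $\kappa$ be chosen independently of the recorded outputs, with $K\rho(\kappa)^2<1$. The number of reproduced runs that violate a constraint is exactly binomial, with the true violation probability as its parameter. Accept $\kappa$ if no run violates the constraint. For $K\ge\bar p^{-1}\ln(1/\beta)$, a policy whose violation probability exceeds $\bar p$ is accepted with probability at most $\beta$, for every plant. □

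**Remark 4 (Unbounded policies).** If the inputs of $\kappa$ are not essentially bounded, then $\rho(\kappa)=\infty$. Algorithm 1 still reproduces the modified policy with values in $\mathbb U$. Driving both policies with the same noise shows that the total variation error of a run is at most the probability that the true closed-loop input lies outside $\mathbb U$. □

## V. EXAMPLES

**Example 1 (Two binary records).** Let $n_u=1$. Let $u^1,u^2\in\{\pm1\}^{T_0}$ be a Golay pair [24], that is,
$$u^1(z)u^1(1/z)+u^2(z)u^2(1/z)=2T_0.$$
Such pairs exist whenever $T_0$ is a power of two. Pad both inputs with $\ell=N-1$ zeros on each side. If $S_{\tilde u}\le2T_0$, choose a real polynomial $w$ of degree below $N$ with $S_{\tilde u}+S_w\equiv2T_0$. Define $g$ by
$$z^\ell g(1/z)=\frac{\tilde u(z)}{2T_0}\begin{bmatrix}u^1(1/z)\\u^2(1/z)\end{bmatrix}+\frac{w(z)z^{1-T_0}}{2T_0}\begin{bmatrix}u^2(z)\\-u^1(z)\end{bmatrix}.$$
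Multiplication by $\mathsf U(z)$ gives $\tilde u(z)$, so (5) holds. The two vectors are orthogonal on the circle and have squared norm $2T_0$, so $g$ is lossless. These two records thus reproduce every such $\tilde u$ through (6), without idle records.

The first term alone gives $\rho(\tilde u)^2\le\max_\omega S_{\tilde u}/(2T_0)$. For any policy with $|\tilde u_k|\le1$, Theorem 2 therefore provides $K$ exact independent runs whenever $K<2T_0/N^2$. □

**Example 2 (Feedback can require sequential rules).** Let $n_u=n_y=1$, $T=N=2$ and $u^1=(0,1)$, and let the other $M-1$ records be idle. Consider
$$\tilde u_0=0,\qquad\tilde u_1=\gamma\operatorname{sign}(\tilde y_0),\qquad0<\gamma<1,$$
with $\operatorname{sign}(0)=1$. Here $\rho(\kappa)=\gamma$, so a sequential rule reproduces a run. We show that no rule does so with a fixed $M$.

Suppose that one does. For fixed $H_0$ and $\Sigma_2$, put
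$$Q\doteq\sum_i\|\Sigma_2^{-1/2}(y^i-H_0u^i)\|^2,\qquad\tilde Q\doteq\|\Sigma_2^{-1/2}(\tilde y-H_0\tilde u)\|^2.$$
Under the noise covariance $\sigma\Sigma_2$, exactness gives $\mathbb P[\tilde Q>b]=e^{-b/2\sigma}$. If the event $\{Q<a,\ \tilde Q>b\}$ were not null for some $a<b$, the Gaussian density of $\mathbf y$ would give it probability at least a positive constant times $\sigma^{-M}e^{-a/2\sigma}$. This is a contradiction as $\sigma\to0$.

Null sets do not depend on the plant. By continuity, $\tilde Q\le Q$ therefore holds almost surely for all $(H_0,\Sigma_2)$ at once. Let $\Sigma_2^{-1}\to\left[\begin{smallmatrix}1&\pm1\\\pm1&1\end{smallmatrix}\right]$ and take $H_0=y^1_1\pm y^1_0$. With $\delta^2\doteq2\sum_{i\ge2}\|y^i\|^2$, we get
$$\big|\tilde y_0-y^1_0\tilde u_1\pm(\tilde y_1-y^1_1\tilde u_1)\big|\le\delta$$
for both signs, and hence $|\tilde y_0-y^1_0\tilde u_1|\le\delta$. If $y^1_0<0$, the left side is at least $\gamma|y^1_0|$. The event $\gamma y^1_0<-\delta$ has positive probability, which is a contradiction. □

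## VI. CONCLUSIONS AND OUTLOOK

For stable Gaussian plants and independent steady-state records, the fundamental lemma holds exactly in distribution, without disturbance data or noise statistics. Lossless solutions of the Hankel equation characterize the reproducible open-loop experiments. The least $H_\infty$ norm of a solution determines, up to the boundary case, how many closed-loop runs the records can replace when idle records are available.

Three questions remain open: the boundary $K\rho(\kappa)^2=1$ under feedback, the least number of idle records, for which (10) is only an upper bound, and records that are themselves collected under feedback.

## APPENDICES

### A. Proof of the Bound (10)

After the reduction to $K=1$, we have $\varepsilon=(1-K\bar\rho^2)/2$.

Consider the online call of Lemma 4 at time $k$. For $j<k$, subtract from $\nu_j$ its conditional mean and normalize by its conditional covariance. The resulting vectors are i.i.d. standard normal. They are unaffected by later changes of $\bar u$, because the leading blocks of $\Delta$ are causal. Their squared norms add up to the quadratic form $z^\top(L\Lambda L^\top)^{-1}z$ of that call, which is thus $\chi^2_{kn_y}$.

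By (11), with probability at least $1-KNe^{-t}$, the $KN$ online calls use the sampler at most $5KN(Nn_y+t)$ times. Including the $K$ offline steps, there are then at most $n\doteq\lceil6KN(Nn_y+t)\rceil$ calls of $\mathsf C_\varepsilon$.

These calls have independent arguments with law $\mathcal N(0,L\Gamma L^\top)$ and use fresh batches, so their stopping times are i.i.d. By (11), each is stochastically dominated by $5(d+1+\mathcal E)/\varepsilon$, where $\mathcal E$ is standard exponential. A sum of $n$ independent copies of $\mathcal E$ exceeds $4n$ with probability at most $2^ne^{-2n}\le e^{-t}$.

Outside these exceptional events, the rule uses at most $K-1+2n+5n(d+5)/\varepsilon$ batches. A batch has $M$ records and $d=MTn_y$, which gives (10). ∎

### B. Proof of Theorem 2, Part 2

Fix a scalar positive definite Toeplitz matrix $\Sigma_T$. Consider plants whose noise channels are independent with covariance $\Sigma_T$, and in which only the first output responds to the input. In this appendix and the next, $\theta,\Phi,\Psi,\Gamma$ refer to that output.

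**Lemma 5 (Information inequality along runs).** Suppose that a sequential rule, which may depend on $\Sigma_T$, reproduces $K$ runs for all these plants whose transfer function has order at most two. Then (9) holds for this $\Sigma_T$ with $\gamma^2=1/K$ and $\tilde u=\kappa(\eta)$, for almost every $\eta$. □

*Proof.* The law of the idle records does not depend on $\theta$, so they are part of the randomization. Let $\mathbb P_\theta$ be the joint law of the data and the output $\tilde{\mathbf y}=(\eta^1,\dots,\eta^K)$. Then
$$\frac{\mathrm d\mathbb P_\theta}{\mathrm d\mathbb P_0}=e^{\theta^\top s-\frac12\theta^\top J\theta},\qquad J\doteq\Phi^\top\Gamma^{-1}\Phi,$$
where $s$ is $\Phi^\top\Gamma^{-1}$ applied to the first channel of $\mathbf y$.

For $\theta$ of order at most two, (4) shows that the likelihood ratio of the output alone is $\exp(\theta^\top\tilde s-\frac12\theta^\top\tilde J\theta)$. Here $\tilde s$ is a function of $\tilde{\mathbf y}$, and
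$$\tilde J\doteq\sum_{l=1}^K\Psi(\kappa(\eta^l))^\top\Sigma_N^{-1}\Psi(\kappa(\eta^l)).$$
A marginal likelihood ratio is the conditional expectation of the joint one. Hence
$$\mathbb E_0\big[e^{\theta^\top s}\mid\tilde{\mathbf y}\big]=e^{\theta^\top\tilde s+\frac12\theta^\top(J-\tilde J)\theta}.$$
Applying this to all rational multiples of $\theta$ identifies the conditional moment generating function of $\theta^\top s$. Therefore
$$\operatorname{Var}_0(\theta^\top s\mid\tilde{\mathbf y})=\theta^\top(J-\tilde J)\theta\quad\text{almost surely}.\tag{14}$$

Take the first-order responses $(1,a,\dots,a^{T-1})$ in each input channel, for $T$ distinct values $a\in(0,1)$. By the Vandermonde determinant, they form a basis of $\mathbb R^{Tn_u}$. Identity (14) holds for these vectors and for their pairwise sums, which have order at most two. Polarization gives $J-\tilde J=\operatorname{Cov}_0(s\mid\tilde{\mathbf y})\succeq0$.

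For any fixed $\theta$, the $K$ terms of $\theta^\top\tilde J\theta$ are i.i.d., and their sum is almost surely at most $\theta^\top J\theta$. So each is almost surely at most $\theta^\top J\theta/K$. Let $\theta$ range over the rational vectors. Since the density (4) is positive, the claim follows. ∎

Suppose now that a rule as in Lemma 5 exists for every $\Sigma_T$. Apply the lemma to a countable dense set of these matrices. By continuity, for almost every $\eta$, inequality (9) holds for all $\Sigma_T$ with $\gamma^2=1/K$. Lemma 3 gives $K\rho(\kappa)^2\le1$. This is the contrapositive of Part 2. ∎

### C. Proof of Theorem 3

Put $\psi_0\doteq\mathsf U_o^{-1}\tilde u$, so that $\rho_\infty(\tilde u)=\|\mathcal T_N(\psi_0)\|$.

*Lower bound.* Suppose that (9) holds for $\Sigma_T=I$. Let $[\cdot]_N$ keep the first $N$ Taylor coefficients. Every row function $h$ in the Hardy space $H^2$ then satisfies
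$$\|[h\tilde u]_N\|_2\le\gamma\|[z^\ell h\mathsf U]_T\|_2\le\gamma\|h\mathsf U\|_2=\gamma\|h\mathsf U_o\|_2.$$
Take $h=f\mathsf U_o^{-1}$, where $f$ is a row polynomial of degree below $N$. This gives $\|[f\psi_0]_N\|_2\le\gamma\|f\|_2$. After reversing the order of the coefficients, the map $f\mapsto[f\psi_0]_N$ has the matrix $\mathcal T_N(\psi_0)^\top$. Hence $\rho_\infty(\tilde u)\le\gamma$.

Together with Lemma 5, this proves Part 2. Together with Lemma 3, it proves $\rho_\infty\le\rho_\ell$.

*Upper bound.* Put $\phi(z)\doteq z^\ell g(1/z)$. Equation (5) says that $\mathsf U\phi$ is a polynomial whose first $N$ coefficients are $\tilde u$. The available powers of $z$ in $\phi$ range from $N-T_0-\ell$ to $\ell$. So $\rho_\ell(\tilde u)$ decreases to the infimum of $\sup_{|z|=1}\|\phi(z)\|$ over all real Laurent polynomial solutions.

We use the Carathéodory–Fejér theorem [25]: there is a bounded analytic vector function on the disc with the same first $N$ coefficients as $\psi_0$ and with supremum norm $\|\mathcal T_N(\psi_0)\|$. Averaging it with its conjugate reflection makes its coefficients real. Take a Fejér mean of high order and restore the first $N$ coefficients. For any $\delta>0$, this yields a real polynomial $\psi$ with those coefficients and with supremum norm at most $\rho_\infty(\tilde u)+\delta$.

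On the circle, $\mathsf Q\doteq\mathsf U_o^{-1}\mathsf U$ satisfies $\mathsf Q\mathsf Q^*=I$. The function $\phi_0\doteq\mathsf Q^*\psi$ is continuous, has real Fourier coefficients, and has the same pointwise norm as $\psi$. Also, $\mathsf U\phi_0=\mathsf U_o\psi$ is a polynomial whose first $N$ coefficients are $\tilde u$.

By the rank condition and the Smith form, $\mathsf U$ has a real Laurent polynomial right inverse $\mathsf U^\#$. Approximate $\phi_0$ uniformly by real Laurent polynomials $\phi_1$, and set
$$\phi\doteq\phi_1+\mathsf U^\#(\mathsf U_o\psi-\mathsf U\phi_1).$$
Each $\phi$ is a Laurent polynomial solution, and $\phi\to\phi_0$ uniformly. Thus $\rho_\ell(\tilde u)\downarrow\rho_\infty(\tilde u)$.

For large $\ell$, the index $\rho_\ell$ is finite on a basis, so it is a norm on $\mathbb R^{Nn_u}$. By Dini's theorem, the convergence is uniform on the unit sphere of the norm $\rho_\infty$. Therefore $\rho_\infty\le\rho_\ell\le(1+o(1))\rho_\infty$ uniformly in $\tilde u$, and the convergence passes to policies. Theorem 2 completes Part 1. ∎
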